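# Convergence of Selfish Lane Changing at Traffic Diverges with Bifurcating Lanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium models of lane choice presuppose that lane changing dies out. On bifurcating lanes this is not evident, since drivers bound for different exits delay one another asymmetrically. We consider a diverge with $n$ lanes, any number of exits and fixed demands. A driver's cost on a lane may be any exit-specific nondecreasing function of the flows on that lane.

Suppose that no two exits share two lanes, as is the case when the lane arrows do not cross. We prove that any sequence of selfish changes between adjacent lanes saves the drivers bound for an exit at most $\lfloor n/2\rfloor$ times their demand times the range of their costs. The constant is best possible. For Lipschitz costs, we deduce that the adjacent-lane Smith dynamics approaches the set of states at which no such change pays, with an explicit time bound. These states are the Wardrop equilibria when the arrows do not cross and empty lanes cost the same. We also determine exactly which layouts guarantee this convergence for all such costs.

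The method further classifies the access patterns on which finitely many vehicles, free to jump between permitted lanes, can never cycle. It also gives an energy bound for Lipschitz tridiagonal cooperative systems without irreducibility.

## 1 Introduction

Lane changing upstream of a diverge is a common source of congestion. Li, Mehr and Horowitz [1], building on [2], model its outcome as a Wardrop equilibrium [3]. For three lanes, two exits and one bifurcating lane, they prove that an equilibrium exists and give a sufficient condition for its uniqueness. They calibrate the model on simulations that are run until a steady state appears. To use such models at the larger junctions that motivate [1], one needs to know whether selfish drivers settle at all, and how much lane changing happens first. We review three groups of results on this question.

The first group concerns continuous flows. Convergence is classical when the costs have a potential [4] or form a monotone operator [5, 6]. With several classes of drivers, a potential requires symmetric cross effects [7], and the costs of [1] already violate this symmetry. Operator monotonicity limits the size of the cross effects, and does not follow from costs being increasing. Cianfanelli and Como [8] prove convergence of logit dynamics on parallel links when class-specific costs depend only on total flow. For lane choice itself, Paul et al. [9] prove convergence for a scalar model of a weaving ramp, which has an exact potential.

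The second group concerns finitely many players. With common costs, improvement paths have polynomial length [10]. With player-specific costs they can cycle [11]. The closest result to ours is due to Ackermann and Röglin [12]. They view a player with two resources as an edge, and prove quadratic convergence on trees and the existence of cycles on circles. Their trees have one player per edge, and costs depend on the total load.

The third group concerns tridiagonal cooperative systems. Smillie [13] proved convergence of bounded solutions of smooth, strictly coupled systems by counting sign changes. Fiedler and Gedeon [14] constructed a Lyapunov function, and Weiss and Margaliot [15] replaced strict coupling by an observability condition. These results are qualitative. They also do not cover lane changing, whose dynamics is nonsmooth and whose coupling can vanish.

In this paper, we show that the layout alone decides whether convergence is guaranteed. Throughout, costs are nondecreasing functions of the flows on the driver's own lane. Our main results are as follows.

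- If no two exits share two lanes, the total saving from selfish adjacent lane changes obeys a sharp bound that does not depend on the asymmetry or steepness of the costs (Theorem 1).
- The adjacent-lane dynamics approaches its set of equilibria for all Lipschitz costs if and only if every lane can be left in at most two ways, a way being a class of drivers together with a direction (Theorems 2 and 3).

The proof counts sign changes, as in [13], against a family of thresholds and then integrates over the family. Building Lyapunov functions from stationary solutions goes back to Zelenyak [16], and averaged intersection counts appear in [17]. Here the family is chosen anew for each class and each cost level, so that the integral measures that class's actual saving. To the best of our knowledge, the resulting bounds and classifications are new.

Section 2 describes the model. Section 3 proves the bound, convergence and the converse. Section 4 treats finitely many vehicles and general tridiagonal systems. Section 5 concludes.

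## 2 The Model

The entry link has lanes $1,\dots,n$. Let $I$ be the finite set of exits. Drivers bound for exit $i$ form *class* $i$. They have demand $q_i>0$ and may use a nonempty interval $L_i$ of lanes. We call $(L_i)_{i\in I}$ the *layout*. A flow vector $\mathbf x=(x_{i\ell}: i\in I,\ \ell\in L_i)$ is feasible if it is nonnegative and $\sum_\ell x_{i\ell}=q_i$ for every $i$.

The cost $J_{i\ell}$ of lane $\ell$ for class $i$ is a real function of the flows $x_{j\ell}\in[0,q_j]$ on that lane, and is nondecreasing in each of them. We do not assume continuity unless we say so. Let $M_i$ be the difference between the largest and the smallest value taken by the functions $J_{i\ell}$, $\ell\in L_i$.

The model of [1] is the case $L_1=\{1,2\}$, $L_2=\{2,3\}$, with linear costs on the outer lanes and
$$J_{i2}=C^b(\lambda_i x_{i2}+\mu_i x_{j2})+\nu x_{i2}x_{j2},\qquad i\ne j .$$

*Line* $k$ separates lanes $k$ and $k+1$. Class $i$ *uses* this line if both lanes lie in $L_i$. Let $d_k$ be the number of classes using line $k$, and put $d_0=d_n=0$. A layout is *noncrossing* if the exits can be numbered so that $\max L_i\le\min L_{i+1}$. It is *simple* if $d_k\le1$ for all $k$, that is, if no two exits share two lanes. Noncrossing layouts are simple, and simple layouts satisfy
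$$d_{\ell-1}+d_\ell\le 2\qquad\text{for every lane }\ell. \tag{1}$$

**Definition 1.** A *move* of class $i$ transfers a mass $\delta\in(0,x_{i\ell}]$ from lane $\ell$ to another lane $\ell'\in L_i$. Let $g(\theta)$ be the value of $J_{i\ell}-J_{i\ell'}$ after a mass $\theta$ has been transferred. The *saving* of the move is $\int_0^\delta g(\theta)\,d\theta$. The move is *selfish* if $g>0$ on $(0,\delta)$. It is a *lane change* if $|\ell-\ell'|=1$.

For Lipschitz costs, we also let all classes adjust simultaneously. Write $\ell'\sim\ell$ for adjacent lanes of $L_i$, and $[a]_+=\max(a,0)$. The dynamics is
$$\dot x_{i\ell}=\sum_{\ell'\sim\ell}(\phi_{i\ell'\ell}-\phi_{i\ell\ell'}),\qquad 
\phi_{i\ell\ell'}=\rho_{i\ell\ell'}(t)\,x_{i\ell}\,[J_{i\ell}-J_{i\ell'}]_+ . \tag{2}$$
The rates $\rho_{i\ell\ell'}$ are measurable, with values in an interval $[\rho_0,\rho_1]\subset(0,\infty)$. Unit rates give Smith's dynamics [5] restricted to adjacent lanes. The right side is Lipschitz in $\mathbf x$ and outflows are proportional to $x_{i\ell}$, so solutions exist, are unique and remain feasible. Define
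$$R_i(\mathbf x)=\sum_{\ell\in L_i}\sum_{\ell'\sim\ell}x_{i\ell}\,[J_{i\ell}-J_{i\ell'}]_+^2 .$$

**Definition 2.** A feasible $\mathbf x$ is a *local equilibrium* if $R_i(\mathbf x)=0$ for all $i$. It is a *Wardrop equilibrium* if $x_{i\ell}>0$ implies $J_{i\ell}\le J_{i\ell'}$ for all $\ell'\in L_i$.

The two notions agree under the following conditions, which hold in [1].

**Proposition 1.** *Suppose that the layout is noncrossing and that, for each $i$, the empty-lane cost $J_{i\ell}(0)$ does not depend on $\ell$. Then local equilibria and Wardrop equilibria coincide.*

*Proof.* Wardrop equilibria are clearly local equilibria. Conversely, suppose that $x_{i\ell}>0$ and that some lane of $L_i$, say to the right of $\ell$, is cheaper than $\ell$. Let $k>\ell$ be the first such lane. Then $J_{i,k-1}>J_{ik}\ge J_{ik}(0)$.

If $k-1=\ell$, then $x_{i,k-1}>0$. Otherwise lane $k-1$ is interior to $L_i$, so no other class may use it. Its cost exceeds the empty-lane cost, so again $x_{i,k-1}>0$. Hence $R_i(\mathbf x)>0$. ∎

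## 3 Convergence Properties

We first bound the savings along finite sequences of moves. We then pass to the dynamics (2), and finally show that condition (1) is necessary.

### 3.1 Bounded Savings

We begin with a combinatorial lemma. A *history* on the sites $0,\dots,h$ is a finite sequence of vectors $\mathbf z\in\mathbb R^{h+1}$ in which each step changes one coordinate. A step at site $k$ *crosses* $s$ if $s$ lies strictly between the old and new values of $z_k$. For $0<k<h$, the *context* of the step is the pair $(z_{k-1},z_{k+1})$.

Site $k$ is *cooperative* if the following holds. Whenever an upward step at $k$ with context $(a,b)$ and a downward step at $k$ with context $(a',b')$ cross the same number, we have $a>a'$ or $b>b'$.

A *threshold* for site $k$ is a real number $w_k$ different from the finitely many values of $z_k$ in the history. It defines a sign $\sigma_k=\operatorname{sign}(z_k-w_k)$. Site $k$ is *balanced* if, whenever $\sigma_k$ flips, its new value equals $\sigma_{k-1}$ or $\sigma_{k+1}$. Consider the count
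$$Z=\#\{1\le k\le h:\ \sigma_{k-1}\ne\sigma_k\}.$$
A step at a balanced site cannot increase $Z$. Indeed, the two pairs containing the site contribute at least one before a flip and at most one after it.

**Lemma 1.** *If site $k$ is cooperative, then for any thresholds $w_{k-1},w_k$ there is a threshold $w_{k+1}$ for which site $k$ is balanced. The same holds with $k-1$ and $k+1$ exchanged.*

*Proof.* Consider the steps at site $k$ that cross $w_k$. Let $U^+$ be the set of values of $z_{k+1}$ during the upward ones with $z_{k-1}<w_{k-1}$. Let $U^-$ be the set of its values during the downward ones with $z_{k-1}>w_{k-1}$. By cooperativity, every element of $U^+$ exceeds every element of $U^-$. Both sets are finite, so some threshold $w_{k+1}$ lies above all of $U^-$ and below all of $U^+$. With this choice, a new sign $\sigma_k$ that disagrees with $\sigma_{k-1}$ agrees with $\sigma_{k+1}$. The second statement is symmetric. ∎

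Next, we bound what one class can gain from the reactions of the traffic on one side of it. A *branch* is a simple layout on lanes $1,\dots,h$ whose first lane also carries an external flow $u\in[0,q]$. Costs on that lane are nondecreasing in $u$ as well. Let $K$ be any nondecreasing function of the flows on lane 1, including $u$.

Consider a finite sequence of steps, each of which is a selfish lane change in the branch or an arbitrary change of $u$. For $p\in\mathbb R$, put
$$W(p)=-\sum_{\text{changes of }u}\ \int_{u_{\rm old}}^{u_{\rm new}}\mathbf 1[K>p]\,du .$$
This is the net external mass that leaves lane 1 while $K$ exceeds $p$.

**Lemma 2.** *Let $u^0$ and $u^1$ be the initial and final values of $u$. Then*
$$W(p)\le \lfloor h/2\rfloor\, q+\begin{cases}[u^0-u^1]_+ & \text{if } h \text{ is odd},\\ -[u^1-u^0]_+ & \text{if } h\text{ is even}.\end{cases}$$

*Proof.* Put $z_0=-u$ and $z_h=0$. For $0<k<h$, put $z_k=\sum_{\ell\le k}x_{j\ell}$ if class $j$ uses line $k$, and $z_k=0$ if no class does. A lane change across line $k$ alters only $z_k$, and raises it exactly when it goes from lane $k+1$ to lane $k$. We thus obtain a history.

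Every flow on lane $k$ has one of the forms
$$z_k-z_{k-1},\qquad z_k,\qquad \text{constant}-z_{k-1},\qquad\text{constant}.$$
So each cost on lane $k$ is nonincreasing in $z_{k-1}$ and nondecreasing in $z_k$. Suppose that an upward step at a site $0<k<h$, made by class $j$ with context $(a,b)$, crosses $s$. At the moment when $z_k=s$, we have $J_{j,k+1}>J_{jk}$. This inequality persists at $z_k=s$ in every feasible context with $a'\ge a$ and $b'\ge b$. No selfish downward step can therefore cross $s$ in such a context. Hence the sites $1,\dots,h-1$ are cooperative.

Fix $s\in(0,q)$ different from all values of $u$ in the sequence, and set $w_0=-s$. At $u=s$, the function $K$ is a nondecreasing function of $z_1$. So there is a threshold $w_1$ such that, for every value of $z_1$ in the history,
$$K>p\ \text{ at } u=s\quad\Longleftrightarrow\quad\sigma_1=+1 .$$
By Lemma 1, we can choose $w_2,\dots,w_h$ in turn so that the sites $1,\dots,h-1$ are balanced.

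We now follow the quantity $Z+\mathbf 1[u>s]$. Lane changes do not increase it. When $u$ falls through $s$, the sign $\sigma_0$ becomes positive, and the quantity drops by $2$ if $K>p$ and is unchanged otherwise. When $u$ rises through $s$, it grows by $2$ if $K>p$ and is unchanged otherwise.

Let $c(s)$ be the number of falls through $s$ with $K>p$, minus the number of rises through $s$ with $K>p$. Since $0\le Z\le h$ and $c(s)$ is an integer,
$$c(s)\le\left\lfloor \frac{h+\mathbf 1[u^0>s]-\mathbf 1[u^1>s]}{2}\right\rfloor .$$
Finally, $W(p)=\int_0^q c(s)\,ds$. Integrating the right side gives the stated bound. ∎

We can now state the main bound. The class whose saving is measured need not itself be selfish.

**Theorem 1.** *Let the layout be simple, and fix a class $i$. Consider any finite sequence of moves in which all moves of the other classes are selfish lane changes. Then the sum $S_i$ of the savings of the moves of class $i$ satisfies*
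$$S_i\le\lfloor n/2\rfloor\,q_iM_i . \tag{3}$$
*For every $n\ge2$, the factor $\lfloor n/2\rfloor$ is best possible, even for noncrossing layouts, affine costs and sequences consisting only of selfish lane changes.*

*Proof.* We may assume that $|L_i|\ge2$ and, after subtracting a constant, that the costs of class $i$ lie in $[0,M_i]$. Cut the road along the lines used by class $i$. This gives one block of lanes for each $\ell\in L_i$, with lane $\ell$ at one of its ends. Let $h_\ell$ be the size of this block, so that $\sum_\ell h_\ell=n$.

Since the layout is simple, every other class lies within one block. After a reflection if needed, each block is a branch with $u=x_{i\ell}$ and $K=J_{i\ell}$. Let $W_\ell(p)$ be the corresponding quantity. The identity $J_{i\ell}=\int_0^{M_i}\mathbf 1[J_{i\ell}>p]\,dp$ gives
$$S_i=\int_0^{M_i}\sum_{\ell\in L_i}W_\ell(p)\,dp .$$
Let $\Delta_\ell$ be the initial value of $x_{i\ell}$ minus its final value, so that $\sum_\ell\Delta_\ell=0$. By Lemma 2,
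$$\sum_\ell W_\ell(p)\le q_i\sum_\ell\lfloor h_\ell/2\rfloor+E,\qquad 
E=\sum_{h_\ell\text{ odd}}[\Delta_\ell]_+-\sum_{h_\ell\text{ even}}[-\Delta_\ell]_+ .$$
If at most one $h_\ell$ is odd, then $\sum\lfloor h_\ell/2\rfloor=\lfloor n/2\rfloor$, and $E\le0$ because the $\Delta_\ell$ sum to zero. If at least two are odd, then $\sum\lfloor h_\ell/2\rfloor\le\lfloor n/2\rfloor-1$ and $E\le q_i$. In both cases, (3) follows.

For sharpness, take classes $k=1,\dots,n-1$ with $L_k=\{k,k+1\}$ and $q_k=1$. Write $z_k=x_{kk}$ and $z_0=1$. For $0<c<1$, set
$$J_{kk}=1-z_{k-1},\qquad J_{k,k+1}=c . \tag{4}$$
For $k>1$, the first cost is the flow of class $k-1$ on lane $k$, so these costs are admissible.

If $\{z_{k-1},z_k\}=\{0,1\}$, replacing $z_k$ by $z_{k-1}$ is a selfish lane change. It saves $c$ when the new value is $1$. Start from the alternating vector $(z_0,z_1,\dots)=(1,0,1,\dots)$. For $j=n-1,\dots,1$, let the classes $j,\dots,n-1$ copy their left neighbors in that order. Class $n-1$ moves $n-1$ times, in alternating directions, and ends at $1$. It saves at least $c\lfloor n/2\rfloor$, while $M_{n-1}\le1$. Letting $c\to1$ completes the proof. ∎

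Only one further configuration is allowed by (1).

**Corollary 1.** *Under (1), every finite sequence of selfish lane changes satisfies $S_i\le\kappa q_iM_i$ for all $i$, where $\kappa=\lfloor n/2\rfloor$ if the layout is simple and $\kappa=n$ otherwise.*

*Proof.* Under (1), $d_k\ge2$ forces $d_k=2$ and $d_{k-1}=d_{k+1}=0$. Cutting along unused lines therefore gives independent pieces. Each is either simple, or consists of two lanes with exactly two classes that may use both. Theorem 1 covers the simple pieces.

In a piece of the second kind, name the lanes and these two classes $1,2$, and treat all other flows as constants. Let $\mathbf y=(x_{11},x_{21})$ and $\mathbf q=(q_1,q_2)$. Consider the three-lane layout of [1], with flows $\mathbf y$ on the middle lane. Give the outer lanes cost zero, and give the middle lane the costs $J_{i1}(\mathbf y)-J_{i2}(\mathbf q-\mathbf y)$. These are nondecreasing and lie in $[-M_i,M_i]$. Moves and savings are the same in both models, so Theorem 1 gives $S_i\le2q_iM_i\le nq_iM_i$. ∎

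### 3.2 Convergence to Equilibrium

The next lemma transfers a bound on savings to the simultaneous dynamics.

**Lemma 3.** *Let the costs be Lipschitz. Suppose that, for each $i$, every finite sequence of selfish lane changes saves class $i$ at most $\bar S_i<\infty$. Then every solution of (2) satisfies $\rho_0\int_0^\infty R_i\,dt\le\bar S_i$, and its distance to the set of local equilibria tends to zero.*

*Proof.* Index the possible lane changes by $e=(j,\ell,\ell')$. Let $\mathbf v_e$ be the change in $\mathbf x$ per unit of mass moved. Put $g_e=J_{j\ell}-J_{j\ell'}$ and $\psi_e=x_{j\ell}[g_e]_+$. Then (2) reads $\dot{\mathbf x}=\sum_e\rho_e(t)\psi_e(\mathbf x)\mathbf v_e$, where each $\psi_e$ is bounded and Lipschitz.

Fix $T$, and divide $[0,T]$ into intervals of length $\tau$. Start from $\mathbf y=\mathbf x(0)$. For each interval $U$, sweep through the indices $e$ in a fixed order, each time replacing $\mathbf y$ by
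$$\mathbf y+\delta\mathbf v_e,\qquad \delta=\psi_e(\mathbf y)\int_U\rho_e\,dt .$$
For small $\tau$ we have $\delta\le y_{j\ell}$, so feasibility is preserved. Also $\delta=O(\tau)[g_e(\mathbf y)]_+$. Hence, if $\delta>0$, the Lipschitz property gives $g_e\ge(1-O(\tau))g_e(\mathbf y)>0$ throughout the transfer. The transfer is thus a selfish lane change, and it saves at least
$$(1-O(\tau))\,\rho_0\,\tau\,y_{j\ell}\,[g_e(\mathbf y)]_+^2 .$$

Started from the same point $\mathbf y$, both one sweep and the exact solution over $U$ end within $O(\tau^2)$ of $\mathbf y+\sum_e\psi_e(\mathbf y)\mathbf v_e\int_U\rho_e\,dt$. By the discrete Gronwall inequality, the scheme stays within $O(\tau)$ of $\mathbf x(t)$ on $[0,T]$. Summing the savings of class $i$ and letting $\tau\to0$ gives $\rho_0\int_0^TR_i\,dt\le\bar S_i$ for every $T$.

The function $t\mapsto R_i(\mathbf x(t))$ is nonnegative, integrable and Lipschitz, so it tends to zero. Every limit point of the solution is therefore a local equilibrium, and compactness gives the last claim. ∎

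**Theorem 2.** *Suppose that (1) holds and that the costs are Lipschitz. Then every solution of (2) approaches the set of local equilibria, and converges to a single one if this set is finite. With $\kappa$ as in Corollary 1,*
$$\int_0^\infty R_i(\mathbf x(t))\,dt\le\frac{\kappa\,q_iM_i}{\rho_0}.$$
*In particular, for $\eta,\varepsilon>0$, the total time during which at least a fraction $\eta$ of class $i$ has a permitted adjacent lane cheaper by at least $\varepsilon$ is at most $\kappa M_i/(\rho_0\eta\varepsilon^2)$.*

*Proof.* Combine Corollary 1 with Lemma 3. The limit set of a bounded continuous trajectory is connected, so it is a single point if there are finitely many local equilibria. At the times described in the last statement, $R_i\ge\eta q_i\varepsilon^2$. ∎

The time bound involves neither the Lipschitz constants nor the ratio of cross effects to own effects. Under the assumptions of Proposition 1, all limit points are Wardrop equilibria.

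### 3.3 Necessity of the Layout Condition

When (1) fails, even a unique equilibrium may almost never be reached.

**Theorem 3.** *Suppose that the layout violates (1). Then, for any demands, there are nonnegative nondecreasing affine costs with exactly one local equilibrium, such that the solution of (2) with unit rates fails to converge to it for almost every feasible initial state. For these costs, the total savings of finite sequences of selfish lane changes are unbounded.*

*Proof.* Rescaling the flows of a class, and compensating in the arguments of the costs, leaves (2) unchanged. We may therefore choose the demands.

We will assign to each class an interval of *active* lanes. A class not named below gets one active lane, with cost zero. On any other permitted lane, a class pays $H$ plus the distance to its active interval, where the constant $H$ exceeds all active costs. At a local equilibrium, all inactive flows then vanish.

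Choose $\ell$ with $d_{\ell-1}+d_\ell\ge3$. At least one of two cases occurs.

- **Case (a): three distinct classes can leave lane $\ell$.** We use cyclic competition, as in [18]. Index these classes by $j\in\mathbb Z/3\mathbb Z$, set $q_j=2$, and write $y_j=x_{j\ell}$. Class $j$ has two active lanes: lane $\ell$, with cost $y_j+3y_{j-1}$, and one permitted neighbor, with cost $4$.

  At a local equilibrium, $y_j=\gamma(y_{j-1})$, where $\gamma(t)$ is the point of $[0,2]$ nearest to $4-3t$. The third iterate of $\gamma$ is nonincreasing, so its only fixed point is $1$. Thus all active flows of the three classes equal $1$. With inactive flows set to zero, the linear part of the dynamics for the deviations is $\dot\xi_j=-\xi_j-3\xi_{j-1}$. It has the eigenvalue $-4$ and two eigenvalues of real part $1/2$.

- **Case (b): a class $A$ can leave lane $\ell$ on both sides, and another class $B$ on at least one.** After a reflection and renaming, their active lanes are $\{1,2,3\}$ and $\{1,2\}$. Set $q_A=3$, $q_B=2$ and
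$$J_{A1}=x_{A1}+x_{B1},\quad J_{A2}=x_{A2}+1,\quad J_{A3}=2,\quad J_{B1}=x_{B1}+3,\quad J_{B2}=4x_{A2}.$$
  At a local equilibrium, $x_{A2}>1$ is impossible, since then $J_{A2}>J_{A3}$. If $x_{A2}<1$, then $x_{A3}=0$. This gives $x_{A1}>2$ and $J_{A1}>J_{A2}$, which is also impossible. Hence $x_{A2}=1$, which forces $x_{B1}=1$ and then $x_{A1}=1$. Again all active flows of the named classes equal $1$.

  With inactive flows set to zero, the linear part for the deviations of $(x_{A1},x_{B1},x_{A3})$ has the matrix
$$-\begin{pmatrix}2&1&1\\4&1&4\\1&0&1\end{pmatrix}.$$
  Its characteristic polynomial $\lambda^3+4\lambda^2+1$ has a real root below $-4$. The other two roots have positive sum and positive product, and hence positive real parts.

In both cases, the state found is indeed a local equilibrium. We now justify the linearization. Between two active lanes with flows $x,x'$ and cost difference $g$, the net flux is
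$$x[g]_+-x'[-g]_+=g+(x-1)[g]_+-(x'-1)[-g]_+ .$$
The last two terms are products of Lipschitz functions that vanish at the equilibrium. The equations for the inactive flows are smooth. Their linear part involves only inactive flows, and is triangular with negative diagonal.

The full system for the deviation from equilibrium is therefore $\dot\xi=D\xi+r(\xi)$. The matrix $D$ is hyperbolic, with a two-dimensional unstable subspace. The Lipschitz constant of $r$ tends to zero on shrinking neighborhoods of the origin.

Choose an inner product for which the stable and unstable subspaces are orthogonal and, for some $c>0$, $\langle D\xi,\xi\rangle$ is at least $c|\xi|^2$ on the unstable one and at most $-c|\xi|^2$ on the stable one. Let $\zeta=\zeta_u+\zeta_s$ be the difference of two solutions that remain forever in a sufficiently small neighborhood. Then $Q=|\zeta_u|^2-|\zeta_s|^2$ satisfies $\dot Q\ge c|\zeta|^2\ge cQ$. Since $Q$ is bounded, $Q(0)\le0$.

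The initial states of such solutions thus lie on a Lipschitz graph over the stable subspace, which has measure zero. Any solution converging to the equilibrium lies on this graph at some integer time. By Gronwall's inequality, each time map has a Lipschitz inverse on its image. The set of initial states of converging solutions therefore has measure zero.

Finally, bounded savings would make every solution converge, by Lemma 3. ∎

Theorems 2 and 3 together show that (1) is necessary and sufficient for every solution of (2) to approach the local equilibria, for all nondecreasing Lipschitz costs.

## 4 Extensions

### 4.1 Finitely Many Vehicles

Now let demands and flows be integers, and let $N=\sum_iq_i$. An *improving move* takes one vehicle to another permitted lane, where its cost after the move is strictly below its cost before the move. Put $P=2n(n+2N)N^2$.

**Theorem 4.** *Under (1), every sequence of improving lane changes has length at most $P$. If (1) fails, there are integer demands and nondecreasing costs that admit an infinite such sequence.*

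*Proof.* Assume (1), and treat the flows of single-lane classes as constants. Each lane is open to at most two remaining classes, and two classes share at most two lanes. The costs of class $i$ therefore take at most $(q_i+1)(n+2N)$ values at integer points. As in [10], replace these values by their ranks. This preserves monotonicity and improving moves, and gives $M_i\le2q_i(n+2N)$.

Extend the costs to real flows by rounding all arguments up. An improving move is then a selfish move of mass one, with saving at least one. By Corollary 1, class $i$ makes at most $2n(n+2N)q_i^2$ moves. Summing over $i$ gives the bound.

If (1) fails, we use the two cases of Theorem 3. Vehicles of other classes stay where they are.

- **Case (a).** Give each of the three classes one vehicle. Class $j$ pays $2y_{j-1}$ on lane $\ell$ and $1$ elsewhere. In every state some $j$ has $y_j=y_{j-1}$, and this class can improve by moving between its two active lanes.

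- **Case (b).** Take $q_A=3$, $q_B=2$ and
$$J_{A1}=4(x_{A1}+x_{B1}),\quad J_{A2}=7+2x_{A2},\quad J_{A3}=10,\quad J_{B1}=2x_{B1},\quad J_{B2}=1+2x_{A2}.$$
  Write a state as $x_{A1}x_{A2}x_{A3}|x_{B1}$. Each lane change in the following cycle saves exactly one:
$$\begin{aligned}210|0&\to210|1\to120|1\to120|2\to111|2\to021|2\to012|2\\&\to012|1\to102|1\to102|0\to111|0\to201|0\to210|0 .\end{aligned}$$

Both cases give infinite sequences. ∎

We can also drop the geometry of the road. Let the $L_i$ be arbitrary nonempty sets, and allow moves between any two permitted lanes. This is a singleton congestion game whose costs depend on the class and on the composition of the load. Its *access graph* joins each class with $|L_i|\ge2$ to its lanes. Call a class *wide* if $|L_i|\ge3$.

**Theorem 5.** *The following are equivalent.*

1. *For all integer demands and nondecreasing costs, every sequence of improving moves is finite.*
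2. *Each component of the access graph is either a cycle of length four, or a tree in which every lane has degree at most two and at most one class is wide.*

*When they hold, every sequence of improving moves has length at most $P(P+2)$.*

*Proof.* Assume the second statement. A component without a wide class is a layout satisfying (1) in which every move is a lane change, so Theorem 4 applies.

In a component with a wide class $i$, deleting $i$ leaves one path for each $\ell\in L_i$, with $\ell$ as an endpoint. Each path is a branch with external flow $x_{i\ell}$. This decomposition is all that the proof of (3) used, so (3) holds for class $i$. Let $P_c$ be the value of $P$ for the component. The rank argument shows that class $i$ moves at most $P_c$ times. While class $i$ is still, the other classes move at most $P_c$ times, by Theorem 4. This gives at most $P_c(P_c+2)$ moves. Since $\sum_cP_c\le P$, the stated bound follows.

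If the second statement fails, one of the following cases occurs. In each, classes not mentioned stay still and do not affect the costs.

- **Case (a): a lane has degree at least three.** Use Case (a) of Theorem 4. In the remaining cases, all lanes have degree at most two.

- **Case (b): a cycle of length four is not a whole component.** One of its two classes then has a third lane. Use Case (b) of Theorem 4.

- **Case (c): a cycle passes through $m\ge3$ classes.** Give each class one vehicle, and use the costs (4) with indices modulo $m$. From $(z_1,\dots,z_m)=(1,0,\dots,0)$, let class 2 copy class 1, and then let class 1 copy class $m$. The state has rotated by one place, so the process can repeat forever. This is essentially the example of [12].

- **Case (d): a tree component contains two wide classes.** Let $1,\dots,m$ be the classes on the path between them, from left to right, and give each two vehicles. On a lane shared by two consecutive classes, a class pays the number of its own vehicles there if the other class is present, and zero otherwise. Classes $1$ and $m$ each have two lanes off the path, to which we give the costs $1/2$ and $3/2$.

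  Initially, class $m$ has one vehicle on each of its two extra lanes. Every other class has both vehicles on its right shared lane. Perform two sweeps.

  In the first sweep, classes $m,\dots,1$ each move one vehicle to the left, in that order. The cost of the moving vehicle falls from $3/2$ to $1$ for class $m$, from $2$ to $1$ for intermediate classes, and from $2$ to $3/2$ for class $1$.

  In the second sweep, classes $1,\dots,m$ each move their other vehicle to the left. Its cost falls from $1$ to $1/2$ for class $1$, from $1$ to $0$ for intermediate classes, and from $1/2$ to $0$ for class $m$.

  The resulting state is the mirror image of the initial one. The mirrored sweeps close the cycle.

In every case the first statement fails. ∎

In particular, at a noncrossing diverge where at most one exit has three or more lanes, improving moves terminate even if vehicles may jump over lanes. Case (d) shows that jumps can cause cycles at other noncrossing diverges. The restriction of the other classes to adjacent lane changes in Theorem 1 therefore cannot be dropped.

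### 4.2 Tridiagonal Cooperative Systems

Lemma 1 also gives a quantitative counterpart of the results in [13–15], without differentiability or strict coupling.

**Theorem 6.** *Let $f:[0,1]^m\to\mathbb R^m$ be Lipschitz. Suppose that each $f_k$ depends only on $z_{k-1},z_k,z_{k+1}$, satisfies $|f_k|\le\Gamma$, and is nondecreasing and $\Lambda$-Lipschitz in each of $z_{k-1}$ and $z_{k+1}$, where $\Lambda>0$. Then every solution of $\dot{\mathbf z}=f(\mathbf z)$ that stays in the cube satisfies*
$$\int_0^\infty\dot z_k^2\,dt\le\lceil m/2\rceil\,(\Lambda+\Gamma)\qquad\text{for all }k,$$
*and all its limit points are equilibria.*

*Proof.* Add constant sites $z_0=z_{m+1}=0$. Writing a bar for projection onto $[0,1]$, extend $f_k$ to $\mathbb R^3$ by
$$f_k(a,s,b)=f_k(\bar a,\bar s,\bar b)+\Lambda(a-\bar a)+\Lambda(b-\bar b).$$
The extension is Lipschitz, and is still nondecreasing and $\Lambda$-Lipschitz in $a$ and in $b$.

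As in Lemma 3, approximate the solution on $[0,T]$ within $O(\tau)$ by sweeps of the updates $z_j\leftarrow z_j+\tau f_j(\mathbf z)$. For small $\tau$, the function $f_j$ keeps the sign of the update throughout each nonzero step. The sites $1,\dots,m$ of this history are therefore cooperative.

Fix $k$, a threshold $w_k=s$ and a number $\theta$. By the intermediate value theorem, there are $\alpha,\beta$ with $\alpha-\beta=\theta$ and $f_k(\alpha,s,\beta)=0$. Choose thresholds just above $\alpha$ and $\beta$, so that $\sigma_{k-1}=+1$ exactly when $z_{k-1}>\alpha$, and $\sigma_{k+1}=+1$ exactly when $z_{k+1}>\beta$. By monotonicity, site $k$ is balanced. Lemma 1 extends the thresholds in both directions so that all of the sites $1,\dots,m$ are balanced.

Suppose that a step at $k$ with context $(a,b)$ crosses $s$, and that
$$|\theta-(a-b)|<|f_k(a,s,b)|/\Lambda . \tag{5}$$
If the step is upward, then $a>\alpha$ and $b>\beta$. Indeed, $a\le\alpha$ would give $b-\beta<f_k(a,s,b)/\Lambda$, and hence
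$$f_k(a,s,b)\le f_k(\alpha,s,b)\le\Lambda[b-\beta]_+<f_k(a,s,b).$$
The case $b\le\beta$ is symmetric. Likewise, a downward step has $a<\alpha$ and $b<\beta$. Every such step thus lowers $Z$ by two. Since $Z\le m+1$, there are at most $\lceil m/2\rceil$ such steps for each $(s,\theta)$.

Integrate this count over $s$ and $\theta$. It vanishes unless $s$ is within $O(\tau)$ of $[0,1]$ and $|\theta|\le1+\Gamma/\Lambda+O(\tau)$. For a given step and a given $s$, condition (5) holds on an interval of length $2|f_k|/\Lambda$. Hence
$$\sum_{\text{steps at }k}\int|f_k(a,s,b)|\,ds\le\lceil m/2\rceil(\Lambda+\Gamma)+O(\tau),$$
where each integral runs over the numbers crossed by the step. As $\tau\to0$, the left side tends to $\int_0^Tf_k(\mathbf z(t))^2\,dt$. This proves the bound. The integrand is Lipschitz in $t$, so it tends to zero, which gives the last claim. ∎

Unlike [13, 15], Theorem 6 does not assert convergence to a single point.

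## 5 Conclusion and Future Work

For fixed demands and nondecreasing own-lane costs, we identified exactly the layouts on which selfish changes between adjacent lanes are guaranteed to settle. They include every diverge whose lane arrows do not cross, with any number of bifurcating lanes. On those diverges we found the sharp bound on total savings, and derived from it a time bound for Lipschitz costs and a polynomial bound for finitely many vehicles.

Several questions remain open. When there are infinitely many equilibria, Theorem 2 gives convergence only to their set. We have classified unrestricted jumps for finitely many vehicles, but not for the continuous dynamics. It would also be useful to treat costs that depend on neighboring lanes, and interchanges with several successive lane-changing zones.
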